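# Stability and Ergodicity of the Diffusion Score Matching Kalman Filter Under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion score matching Kalman filter of Reimann and Reich discounts observations that disagree with its forecast. Their stability theorem bounds the analysis covariance under a hypothesis on the filter's own innovations. We remove this hypothesis and also bound the estimation error. Consider a time-varying linear system with non-degenerate noise on which the regular Kalman covariance is bounded. For every tuning parameter, error and covariance are stochastically bounded whenever the noise is stochastically dominated by an integrable random variable. The signal may be unstable, and the noise may be biased and arbitrarily dependent. No moment of order below one suffices in this generality. For moments of order $\alpha>1$ we determine the optimal uniform tail exponent, $\min\{(\alpha-1)/2,\alpha/4\}$. For time-invariant detectable systems with independent noise we prove convergence to a unique invariant law. This result reaches below the first moment and covers multivariate Cauchy observation noise.

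## 1 Introduction

An outlier-robust filter cannot tell from a single large innovation whether the observation or its own forecast is wrong. If it discounts the observation in both cases, it corrects least when its error is largest. For an unstable signal it is therefore unclear whether the filter keeps track at all.

Reimann and Reich [15] introduced the diffusion score matching Kalman filter (DSM KF), a relative of the weighted observation likelihood filter [6]. Their stability result, [15, Theorem 4.2], assumes invertible dynamics and uniform observability. It bounds the expected analysis covariance provided that the innovations have bounded second moments. They verify this proviso for strictly contractive dynamics. They leave open the error dynamics and the existence and uniqueness of an invariant measure, and suggest that stability may need a lower bound on the tuning parameter [15, Sections 4.1 and 7]. The subsequent work [14] gives finite-horizon bounds for particle filters with similar weights.

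Error bounds exist for other robust filters. They cover saturated innovations with bounded disturbances under a matrix inequality condition [7], a correntropy-based filter in mean square [17], and estimators designed for adversarial corruption [4]. The results on random Riccati recursions in [3, 9, 16] concern exogenous coefficients, whereas the weights here depend on the filter's error and covariance. Ergodicity under a different feedback, adaptive inflation of the forecast covariance, is shown in [18]. We are not aware of an earlier error bound for the DSM KF on unstable systems, even with Gaussian noise.

**Structure and contributions.** Section 2 states the filter and replaces invertibility and observability by a condition that is necessary for stability. Section 3 proves a pathwise bound on error and covariance and deduces stability under a first moment, with tail estimates (Theorem 3.4). Section 4 shows that the moment order and the polynomial tail exponents are optimal (Theorem 4.1). Section 5 proves ergodicity for time-invariant systems, including observation noise without a mean (Theorem 5.4). Section 6 discusses the scope of the results.

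## 2 Setup and motivation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_J^2=x^TJx$, and $\preceq$ for the semidefinite order. Signal and observations satisfy
$$X_n=A_nX_{n-1}+Q_n^{1/2}W_n\in\mathbb R^{d_X},\qquad Y_n=H_nX_n+R_n^{1/2}V_n\in\mathbb R^{d_Y}.$$
The matrices are deterministic and $Q_n,R_n$ are positive definite. Unless stated otherwise, the joint law of $X_0$, $(W_n)$ and $(V_n)$ is arbitrary.

Multiplying $Y_n$ and $H_n$ by $R_n^{-1/2}$ changes neither the means nor the covariances of the filter. We therefore take $R_n=I$ throughout. Fix a tuning parameter $q>0$ and deterministic initial values $m_0$ and $P_0\succ0$. The DSM KF [15, Corollary 4.1 and equation (9)] is
$$
\begin{aligned}
m_n^f&=A_nm_{n-1}, & P_n^f&=A_nP_{n-1}A_n^T+Q_n,\\
r_n&=Y_n-H_nm_n^f, & \Sigma_n&=I+H_nP_n^fH_n^T,\\
\Theta_n&=r_n^T\Sigma_n^{-1}r_n, & \nu_n&=\tfrac12\left(1+\Theta_n/q^2\right),\\
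\tilde r_n&=\left(I+(q^2\nu_n)^{-1}\Sigma_n^{-1}\right)r_n,\quad & J_n&=(P_n^f)^{-1}+\nu_n^{-1}H_n^TH_n,\\
m_n&=m_n^f+\nu_n^{-1}P_nH_n^T\tilde r_n, & P_n&=J_n^{-1}.
\end{aligned}\tag{1}
$$
We omit the superscript on analysis quantities. In the notation of [15], $\nu_n=1/(2k_n^2)$. Put
$$e_n=X_n-m_n,\qquad e_n^f=X_n-m_n^f,\qquad \mathcal E_n=\|e_n\|_{J_n}^2,\qquad Z_n=\max\{\|P_n\|,\|e_n\|\}.$$
As in [15, 16], $(Z_n)$ is *weakly stochastically bounded* if $\sup_n\mathbb P(Z_n>x)\to0$ as $x\to\infty$.

Let $\bar P_n=\bar J_n^{-1}$ be the analysis covariance of the regular Kalman filter, obtained with $\nu_n\equiv1$ and $\bar P_0=P_0$.

**Assumption 1.B** (Bounded regular filter). There are positive constants such that $\lambda_{\min}(Q_n)\ge\lambda_Q$, $\|H_n\|\le h_{\max}$ and $\|\bar P_n\|\le p_{\max}$ for all $n$.

This follows from [15, Assumption 5.O]; see the remark after Theorem 4.2 there. It also holds for every time-invariant detectable system [2], with $A$ possibly singular. The bound on $\bar P_n$ is necessary for stability. Indeed, the Riccati recursion is monotone and homogeneous in $(P_0,Q_n,\nu_n)$, and $\nu_n\ge\frac12$, so $P_n\succeq\frac12\bar P_n$.

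With $j_{\max}=\max\{\|J_0\|,\lambda_Q^{-1}+2h_{\max}^2\}$ we have $J_n,\bar J_n\preceq j_{\max}I$ and $p_{\max}j_{\max}\ge1$. The letters $c,C$ denote positive constants that may change between occurrences. In Section 3 they depend only on $\lambda_Q,h_{\max},p_{\max},j_{\max},q$ and any stated moment bounds.

We use three elementary facts. First, for a fixed realisation, $P_n$ and $P_n^f$ are the conditional covariances of $x_n$ given $y_{1:n}$ and $y_{1:n-1}$ in the Gaussian model with prior covariance $P_0$, matrices $A_i,Q_i,H_i$ and observation covariances $\nu_iI$. We call this the *frozen model*. Second, if $B$ has full row rank, then
$$\|Bz\|^2_{(BB^T)^{-1}}\le\|z\|^2.\tag{2}$$
Third, let $P\succ0$ and $P^f=APA^T+Q$, and define
$$u[x]=PA^T(P^f)^{-1}x,\qquad a[x]=Q^{1/2}(P^f)^{-1}x.$$
Then $x=Au[x]+Q^{1/2}a[x]$, and for all $u,a$,
$$u[x]^TP^{-1}u+a[x]^Ta=x^T(P^f)^{-1}(Au+Q^{1/2}a).\tag{3}$$
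Consequently, whenever $x=Au+Q^{1/2}a$,
$$\|u\|_{P^{-1}}^2+\|a\|^2=\|x\|_{(P^f)^{-1}}^2+\|u-u[x]\|_{P^{-1}}^2+\|a-a[x]\|^2.\tag{4}$$

## 3 Stability of the DSM Kalman filter

Assumption 1.B holds throughout this section. The inflation $\nu_n$ can be as large as the energy $\mathcal E_{n-1}$. We show that inflation up to a level $M$ still leaves a contraction rate of order $M^{-1/2}$. The square root of the energy therefore decreases at a constant speed, which is enough to absorb noise with a first moment.

### 3.1 A Lyapunov function

The energy $\mathcal E_n$ is the classical Lyapunov function of Deyst and Price [5]. Adding a detectability function to a least-squares quantity is an idea from full information estimation [1, 13]. We use the precision of the regular filter for this purpose, with a weight that follows the inflation.

**Lemma 3.1** (Contraction of the regular precision). *Let $\gamma=(2p_{\max}j_{\max})^{-1}$. If $x=A_nu+Q_n^{1/2}a$, then*
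$$(1+\gamma)\|x\|_{\bar J_n}^2\le\|u\|_{\bar J_{n-1}}^2+2\|a\|^2+2\|H_nx\|^2.$$

*Proof.* Equation (4) with $P=\bar P_{n-1}$ gives
$$\|x\|_{\bar J_n}^2+\|a-a[x]\|^2\le\|u\|_{\bar J_{n-1}}^2+\|a\|^2+\|H_nx\|^2.$$
Since $\bar J_nx=Q_n^{-1/2}a[x]+H_n^TH_nx$, the Cauchy–Schwarz inequality gives
$$\|x\|_{\bar J_n}^2\le p_{\max}\|\bar J_nx\|^2\le p_{\max}j_{\max}\left(\|a[x]\|^2+\|H_nx\|^2\right).$$
Thus $\gamma\|x\|_{\bar J_n}^2\le\|a-a[x]\|^2+\|a\|^2+\|H_nx\|^2$. Add this to the first display. ∎

We measure the disturbances by
$$\xi_0^2=1+\mathcal E_0,\qquad \xi_n^2=1+\|W_n\|^2+\|V_n\|^2\quad(n\ge1).$$
Because $\Sigma_n\succeq I$ and $q^2\nu_n\ge q\sqrt{\Theta_n}$, the shift satisfies $\|\tilde r_n-r_n\|\le1/q$. Set
$$\tilde V_n=V_n+\tilde r_n-r_n,\qquad s_n=\|W_n\|^2+\nu_n^{-1}\|\tilde V_n\|^2.$$
Then $\tilde r_n=H_ne_n^f+\tilde V_n$ and
$$s_n\le C\left(1+\|W_n\|^2+\frac{\|V_n\|^2}{1+\Theta_n}\right)\le C\xi_n^2,\qquad \Theta_n\le\mathcal E_{n-1}+\xi_n^2.\tag{5}$$
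The last bound is (2) with $B=[H_nA_nP_{n-1}^{1/2},\,H_nQ_n^{1/2},\,I]$.

**Lemma 3.2** (Energy balance). *Let $u_n=u[e_n]$ and $a_n=a[e_n]$, formed with $P=P_{n-1}$, and let*
$$D_n=\|u_n-e_{n-1}\|_{J_{n-1}}^2+\|a_n-W_n\|^2+\nu_n^{-1}\|H_ne_n+\tilde V_n\|^2.$$
*Then*

1. $\mathcal E_n=\mathcal E_{n-1}+s_n-D_n$;
2. $\|a_n\|^2+\nu_n^{-1}\|H_ne_n\|^2\le2(D_n+s_n)$ *and* $\|J_ne_n\|^2\le2j_{\max}(D_n+s_n)$;
3. $\lambda_{\min}(H_nP_nH_n^T)\le1+D_n/q^2$.

*Proof.* By (4),
$$\mathcal E_n=\|u_n\|_{J_{n-1}}^2+\|a_n\|^2+\nu_n^{-1}\|H_ne_n\|^2.$$
The recursion (1) gives $J_ne_n=(P_n^f)^{-1}e_n^f-\nu_n^{-1}H_n^T\tilde V_n$. Multiplying by $e_n^T$ and using (3),
$$\mathcal E_n=u_n^TJ_{n-1}e_{n-1}+a_n^TW_n-\nu_n^{-1}(H_ne_n)^T\tilde V_n.$$
Expanding the squares in $D_n$ now proves part 1.

The first bound in part 2 follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. The second follows from the first and $J_ne_n=Q_n^{-1/2}a_n+\nu_n^{-1}H_n^TH_ne_n$.

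For part 3, write $F=H_nP_n^fH_n^T$. Let $\lambda$ be the smallest eigenvalue of $H_nP_nH_n^T=\nu_nF(\nu_nI+F)^{-1}$. We have
$$\tilde r_n=H_nA_n(e_{n-1}-u_n)+H_nQ_n^{1/2}(W_n-a_n)+(H_ne_n+\tilde V_n).$$
Apply (2), and then work in an eigenbasis of $F$, to obtain
$$D_n\ge\tilde r_n^T(\nu_nI+F)^{-1}\tilde r_n\ge r_n^T(\nu_nI+F)^{-1}r_n\ge\lambda\Theta_n/\nu_n.$$
The last step uses $(1+f)/(\nu_n+f)\ge\lambda/\nu_n$ for every eigenvalue $f$ of $F$. If $\Theta_n\ge q^2$, then $\nu_n\le\Theta_n/q^2$ and so $\lambda\le D_n/q^2$. Otherwise $\lambda\le\nu_n\le1$. ∎

Define $\delta\in(0,1)$ by $(1+\delta)^3=1+\gamma$. For a fixed realisation, call numbers $M_0,\dots,M_n\ge1$ an *envelope* if, for $1\le i\le n$ and all $x=A_iu+Q_i^{1/2}a$,
$$(1+\delta)^2\frac{\|x\|_{\bar J_i}^2}{M_i}\le\frac{\|u\|_{\bar J_{i-1}}^2}{M_{i-1}}+\|a\|^2+\frac{\|H_ix\|^2}{\nu_i}.\tag{6}$$
By Lemma 3.1, inequality (6) holds at step $i$ if
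$$M_i\ge\max\{M_{i-1}/(1+\delta),\,2,\,2\nu_i\}.\tag{7}$$

**Lemma 3.3** (Square-root contraction). *There are constants $\varepsilon_0,c_0\in(0,\delta]$ with the following property. Along any envelope, $P_i\preceq M_i\bar P_i$, and $L_i=\mathcal E_i+\varepsilon_0\|e_i\|_{\bar J_i}^2/M_i$ satisfies $\mathcal E_i\le L_i\le2\mathcal E_i$ and*
$$\left(1+\frac{c_0}{\sqrt{M_i}}\right)L_i+\frac{D_i}{2}\le L_{i-1}+2s_i.\tag{8}$$

*Proof.* We have $\bar J_0/M_0\preceq J_0$. Suppose $\bar J_{i-1}/M_{i-1}\preceq J_{i-1}$, and insert $u[x],a[x]$, formed with $P_{i-1}$, into (6). By (4) the right side is at most $\|x\|_{J_i}^2$. Hence $\bar J_i/M_i\preceq J_i$ for all $i$, which proves the claims preceding (8).

Put $G_i=\|e_i\|_{\bar J_i}^2/M_i$. Young's inequality gives
$$\|u_i\|_{\bar J_{i-1}}^2/M_{i-1}\le(1+\delta)G_{i-1}+(1+\delta^{-1})D_i.$$
Using (6) with $(x,u,a)=(e_i,u_i,a_i)$ and Lemma 3.2(2), we get
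$$(1+\delta)G_i\le G_{i-1}+(3+\delta^{-1})(D_i+s_i).$$
Multiply by $\varepsilon_0=1/(12+4\delta^{-1})$, and add Lemma 3.2(1) and the bound $\|J_ie_i\|^2/(8j_{\max})\le(D_i+s_i)/4$. This yields
$$L_i+\varepsilon_0\delta G_i+\frac{\|J_ie_i\|^2}{8j_{\max}}+\frac{D_i}2\le L_{i-1}+\frac32s_i.$$
Let $c_0^2=\varepsilon_0\delta/(8p_{\max}j_{\max})$. Since $G_i\ge\|e_i\|^2/(p_{\max}M_i)$, the two middle terms sum to at least
$$\frac{2c_0}{\sqrt{M_i}}\|e_i\|\,\|J_ie_i\|\ge\frac{2c_0\mathcal E_i}{\sqrt{M_i}}\ge\frac{c_0L_i}{\sqrt{M_i}}.\qquad∎$$

Taking $M_0=2$ and equality in (7) gives
$$\|P_n\|\le C\Big(1+\sum_{i=1}^n(1+\delta)^{-(n-i)}\|r_i\|^2\Big).$$
This recovers [15, Theorem 4.2] under Assumption 1.B. To remove the hypothesis on the innovations, we choose a deterministic envelope instead.

### 3.2 Error and covariance bounds

**Theorem 3.4** (Stability of error and covariance). *Let Assumption 1.B hold and let $q>0$. There is a constant $\kappa\in(0,1]$ such that, for all $n\ge0$, all $K\ge1$ and every realisation,*
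$$S_n(K):=\sum_{i=0}^n\frac{\xi_i^2}{(K+n-i)^2}\le\kappa\quad\Longrightarrow\quad\|P_n\|\le p_{\max}K^2,\quad\|e_n\|\le\sqrt{p_{\max}}\,K^2.\tag{9}$$
*The following statements hold without any independence or centring of the noise.*

*(i) Suppose $\sup_n\mathbb P(\xi_n>t)\le\mathbb P(\xi>t)$ for all $t$, where $\xi\ge0$ and $\mathbb E\xi<\infty$. Then $(Z_n)$ is weakly stochastically bounded.*

*(ii) Suppose $\sup_n\mathbb E\xi_n^\alpha<\infty$ for some $\alpha>1$. Then, for $x\ge1$,*
$$\sup_n\mathbb P(Z_n>x)\le Cx^{-\beta(\alpha)},\qquad\beta(\alpha)=\min\left\{\frac{\alpha-1}2,\frac\alpha4\right\}.$$

*(iii) Suppose $\sup_n\mathbb E\exp(\lambda\xi_n^2)<\infty$ for some $\lambda>0$. Then $\sup_n\mathbb P(Z_n>x)\le C\exp(-c\sqrt x)$.*

*Proof.* Fix $n$, $K$ and a realisation with $S_n(K)\le\kappa$. Put $M_i=(K+c_0(n-i)/3)^2$ for $0\le i\le n$. Then
$$1\le\frac{M_{i-1}}{M_i}=\left(1+\frac{c_0}{3\sqrt{M_i}}\right)^2\le1+\frac{c_0}{\sqrt{M_i}}\le1+\delta,\qquad\sum_{i=0}^n\frac{\xi_i^2}{M_i}\le\frac{9\kappa}{c_0^2}.\tag{10}$$
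Suppose $M_0,\dots,M_i$ is an envelope, which is trivial for $i=0$. By (8) and (10),
$$\frac{L_l}{M_l}\le\frac{L_{l-1}}{M_{l-1}}+\frac{2s_l}{M_l}\qquad(1\le l\le i).$$
Summing and using (5), (10) and $L_0\le2\xi_0^2$ gives $L_i\le C\kappa M_i$. If $i<n$, then (5) and (10) also give
$$\max\{2,2\nu_{i+1}\}\le C(\mathcal E_i+\xi_{i+1}^2)\le C\kappa M_{i+1}.$$
These constants do not depend on $i,n,K$ or $\kappa$. Choose $\kappa$ so that $C\kappa\le1$ in both bounds. Then (7) holds at step $i+1$, and the induction continues up to $n$.

Since $M_n=K^2$, we obtain $\|P_n\|\le p_{\max}K^2$ and $\mathcal E_n\le K^2$. The inequality $\|e_n\|^2\le\|P_n\|\mathcal E_n$ completes the proof of (9).

It remains to bound $\mathbb P(S_n(K)>\kappa)$ with $K$ a constant multiple of $\sqrt x$. Markov's inequality for $\min\{1,S_n(K)\}$ gives
$$\mathbb P(S_n(K)>\kappa)\le\frac1\kappa\sum_{t=0}^n\mathbb E\min\left\{1,\frac{\xi_{n-t}^2}{(K+t)^2}\right\}.\tag{11}$$
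In case (i), the sum is at most $\mathbb E\sum_{t\ge0}\min\{1,\xi^2/(K+t)^2\}$. The integrand tends to zero as $K\to\infty$ and is bounded by $\int_0^\infty\min\{1,\xi^2/t^2\}\,dt=2\xi$. Dominated convergence proves (i).

For $1<\alpha\le2$, the bound $\min\{1,z^2\}\le z^\alpha$ shows that (11) is at most $CK^{1-\alpha}$.

Finally, $\sum_{t\ge0}(K+t)^{-2}\le2/K$, so $KS_n(K)/2$ is at most a convex combination of the $\xi_i^2$. Jensen's and Markov's inequalities bound the probability by $CK^{-\alpha/2}$ when $\alpha\ge2$, and by $C\exp(-\lambda\kappa K/2)$ in case (iii). ∎

Part (i) applies to identically distributed integrable noise and an integrable initial state. Part (iii) bounds all moments of error and covariance in the contaminated target tracking experiment of [15], whose dynamics are not contractive.

## 4 Sharpness of the moment conditions

We consider *scalar test systems* with $Q_n=R_n=1$, $1\le A_n\le3$ and $0<H_n\le1$, where $H_n=1$ for odd $n$. We take $m_0=0$, $P_0=1$, and independent standard Gaussian $X_0,W_1,W_2,\dots$. These systems satisfy [15, Assumption 5.O] with window length one, and Assumption 1.B with $p_{\max}=10$. For a given moment bound, the constant in Theorem 3.4(ii) is thus the same for all of them.

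The contamination below replaces an observation by its forecast. It is invisible in the size of the innovation, as are the stealthy attacks of [12].

**Theorem 4.1** (Optimality of threshold and exponents). *Fix $q>0$.*

*(i) There are a scalar test system and observation noise with*
$$\sup_n\mathbb P(|V_n|>t)\le C\,\frac{\log t}{t}\qquad(t\ge2)$$
*such that, with positive probability, $|e_n|\to\infty$ and $P_n\to\infty$. In particular, all noise moments of order below one are uniformly bounded. The noise differs from an i.i.d. standard Gaussian sequence at no more than $\log_2n$ of the first $n$ times.*

*(ii) For each $\alpha>1$ there are $c,C>0$ with the following property. For every sufficiently large $x$ there are a scalar test system, noise with $\sup_i\mathbb E|V_i|^\alpha\le C$, and a time $n$ such that*
$$\mathbb P\left(\min\{P_n,|e_n|\}>x\right)\ge c\,x^{-\beta(\alpha)}(\log x)^{-\alpha}.$$

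*Proof.* **Construction.** Let $N=4^k$ and $n_*=N+k$ for some $k\ge1$, or let $N=n_*=\infty$. Define
$$
g_n=\begin{cases}(n+2)^{3/2}\log(n+2),&n\le N,\\2^{n-N}g_N,&n>N,\end{cases}
\qquad
\rho_n=\begin{cases}n,&n\le N,\\4^{n-N}N,&n>N,\end{cases}
$$
and $A_n=g_n/g_{n-1}\in[1,3]$. We use two designs for $H_n$ and a set $\mathcal T$ of times.

- *Sparse design.* Let $H_n=n^{-1/2}$ for even $n\le N$. Choose one even time uniformly from each block $[2^i,2^{i+1})$, $i\ge1$. Let $\mathcal T$ consist of the chosen times that are at most $N$.
- *Dense design.* Let $H_n=n^{-1}$ for even $n\le N$, and let $\mathcal T$ consist of all these times.

At all other times $H_n=1$. In both designs, uniformly in $N$,
$$H_ng_n\ge\sqrt n,\qquad\sum_ng_n^{-1}\le C,\qquad\sum_{n\le n_*}\rho_n^2/g_n^2\le C.\tag{12}$$
In the last sum, the terms with $n\le N$ are at most $1/((n+2)\log^2(n+2))$. The remaining terms sum to at most $\frac43N^3/g_N^2$.

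Let $(V_n^0)$ be i.i.d. standard Gaussian, with $X_0$, $(W_n)$, $(V_n^0)$ and $\mathcal T$ independent. For a constant $B\ge1$, define recursively
$$V_n=\begin{cases}-H_ne_n^f,&n\in\mathcal T\text{ and }|e_n^f|\le4Bg_n,\\V_n^0,&\text{otherwise.}\end{cases}$$
At a replacement, $r_n=0$, $\nu_n=\frac12$ and $m_n=m_n^f$. Consider the event
$$\mathcal G=\Big\{2B\le\frac{e_0}{g_0}\le3B,\quad\sum_n\frac{|W_n|}{g_n}\le\frac B2,\quad|V_n^0|\le\frac{B\sqrt n}2\ \text{ for all }n\Big\}.$$
For fixed large $B$, its probability is bounded below by a positive number independent of $N$.

**The error follows $g_n$.** We claim that, for $B$ large, on $\mathcal G$ and for $1\le n\le n_*$,
$$P_n^f\le C\rho_n,\qquad e_n^f,\ e_n\in[Bg_n,4Bg_n].\tag{13}$$
The constants in this step do not depend on $B$ or $N$. Suppose (13) holds before time $n$. Then all earlier times in $\mathcal T$ are replacements.

For $4\le n\le N$, let $\mathcal I=\mathcal T\cap[n/4,n)$. In both designs $\mathcal I$ is non-empty and $\max_{l\in\mathcal I}H_l^{-2}\le8n|\mathcal I|$. In the frozen model, predict $x_n$ by
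$$\frac1{|\mathcal I|}\sum_{l\in\mathcal I}\frac{g_n}{g_l}\frac{y_l}{H_l}.$$
Since $g_n/g_l\le C$ for $n/4\le l\le n$, its mean square error is at most $C(n+\max_lH_l^{-2}/|\mathcal I|)\le Cn$. Hence $P_n^f\le Cn$. For $n<4$ the bound is immediate. For $n>N$ it follows by iterating $P_i^f\le4P_{i-1}^f+1$ from time $N$.

Now take $i\le n$ with $i\notin\mathcal T$ and $e_i^f\ge Bg_i$. On $\mathcal G$ we have $r_i\ge BH_ig_i/2$. Also $\nu_i\ge r_i^2/(2q^2\Sigma_i)$, $\Sigma_i\le C\rho_i$ and $|\tilde r_i|\le(1+2/q^2)|r_i|$. Therefore
$$\frac{|m_i-m_i^f|}{g_i}\le\frac{C\rho_i^2}{Bg_i^2},\qquad\frac{g_i^2H_i^2}{\nu_i}\le C\rho_i.\tag{14}$$
By (12), the first bounds sum to at most $B/2$ if $B$ is large. The identity
$$\frac{e_n^f}{g_n}=\frac{e_0}{g_0}+\sum_{i\le n}\frac{W_i}{g_i}-\sum_{i<n}\frac{m_i-m_i^f}{g_i}$$
then gives (13) for $e_n^f$. Including the increment at time $n$ gives it for $e_n$. We fix such a $B$.

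**The covariance grows.** From (1),
$$g_n^2J_n\le g_{n-1}^2J_{n-1}+g_n^2H_n^2/\nu_n.$$
For $n\le N$, the replacement times contribute $2\sum_{l\in\mathcal T,\,l\le n}g_l^2H_l^2\le Cn^2\log^2(n+2)$ in either design. By (14), the other times contribute at most $Cn^2$, and those in $(N,n_*]$ at most $CN^2$. Thus $P_n\ge cn$ on $\mathcal G$ for $n\le N$. For finite $N$ we have $g_{n_*}^2=Ng_N^2$, so on $\mathcal G$
$$P_{n_*}\ge cN^2,\qquad e_{n_*}\ge N^2.\tag{15}$$

**Moments of the noise.** In the sparse design, a replacement at time $n$ has probability at most $4/n$ and size at most $Cn\log(n+2)$. This gives the tail bound in (i), and taking $N=\infty$ proves (i).

In the dense design, a replacement has size at most $C\sqrt n\log(n+2)$. For (ii), enable the replacements only on an independent event of probability $\varpi$, and otherwise use $V_n=V_n^0$ throughout. Take

- the sparse design with $\varpi=N^{1-\alpha}(\log N)^{-\alpha}$ if $\alpha\le2$;
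- the dense design with $\varpi=N^{-\alpha/2}(\log N)^{-\alpha}$ if $\alpha>2$.

Then $\sup_n\mathbb E|V_n|^\alpha\le C$ uniformly in $N$, and (15) holds with probability at least $c\varpi$. Choose the smallest $N=4^k$ for which both lower bounds in (15) exceed $x$. ∎

## 5 Ergodicity beyond the first moment

The divergence in Section 4 uses outliers that cancel the forecast error. Independent noise whose heavy part has a regular density rarely does this. For time-invariant systems, this lets us go below the threshold of Theorem 4.1. Write $d=d_Y$ and $\alpha_0=1-\frac1{2d}$.

**Assumption 2.S** (Stationary model).

- The matrices $A$, $H$ and $Q\succ0$ are constant, and $(A,H)$ is detectable.
- The $W_n$ are i.i.d. standard Gaussian and the $V_n$ are i.i.d. The two sequences and $X_0$ are independent.
- The law of $V_1$ is a sum $\pi_0+\pi_1$ of non-negative measures. Here $\int\|v\|\,\pi_0(dv)<\infty$, and $\pi_1$ has a density bounded by $C\|v\|^{-d-\alpha}$ for some $\alpha>\alpha_0$.

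This includes every integrable law. In every dimension it also includes the multivariate Student laws with at least one degree of freedom, and their mixtures with integrable laws in any proportion.

By moving the mass of $\pi_1$ in the unit ball to $\pi_0$ and decreasing $\alpha$, we may assume $\alpha<1$. Then $\mathbb P(\xi_n>t)\le Ct^{-\alpha}$ for $n,t\ge1$. By conditioning on $X_0$, we may take $e_0$ deterministic. Let $(\mathcal F_n)$ be the filtration of the noise. Constants may now depend on the system and the noise law.

### 5.1 Recurrence

An outlier is likely to be accepted only if $\Sigma_n$ is large in every direction. The first lemma shows that this requires recent dissipation of energy.

**Lemma 5.1** (Innovation covariance and dissipation). *Under Assumption 2.S there is $\ell\ge1$ such that, for $n>\ell$,*
$$\lambda_{\min}(\Sigma_n)^d\le C\max_{1\le k\le\ell}(1+D_{n-k})(1+\|P_{n-k}\|)^{d-1}.$$

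*Proof.* If $d>d_X$, the left side equals one. Otherwise let $\ell=\binom{d_X}{d}$. In the frozen model, put $\Pi=\operatorname{Cov}(x_{n-\ell}\mid y_{1:n-1})$ and $F_k=HA^k\Pi^{1/2}$.

For $k\le\ell$, the covariance of $x_{n-\ell+k}-A^kx_{n-\ell}$ is bounded by a constant. Gaussian conditioning decreases covariances, so
$$\Sigma_n\preceq C(I+F_\ell F_\ell^T),\qquad F_kF_k^T\preceq C(I+HP_{n-\ell+k}H^T)\quad(0\le k<\ell).$$
Let $\wedge^dB$ denote the matrix of $d\times d$ minors of $B$. By the Cauchy–Binet formula, $\det(F_kF_k^T)=\|f_k\|^2$, where
$$f_k=(\wedge^dH)(\wedge^dA)^k(\wedge^d\Pi^{1/2}).$$
The matrix $\wedge^dA$ has size $\ell\times\ell$. By the Cayley–Hamilton theorem, $f_\ell$ is a linear combination of $f_0,\dots,f_{\ell-1}$ with coefficients depending only on $A$. Hence
$$\lambda_{\min}(\Sigma_n)^d\le C\left(1+\det(F_\ell F_\ell^T)\right)\le C\max_{1\le k\le\ell}\det(I+HP_{n-k}H^T).$$
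In each determinant, bound the smallest eigenvalue using Lemma 3.2(3) and the others using the norm. ∎

For $U\ge1$ let $\psi_U(s)=\min\{\sqrt s,\,s/U\}$. This function is increasing and concave and vanishes at zero, so it is subadditive.

**Lemma 5.2** (Expected energy input). *Under Assumption 2.S there is a non-increasing function $\omega$ with $\omega(U)\to0$ as $U\to\infty$ such that, for every $\mathcal F_{n-1}$-measurable $U\ge1$,*
$$\mathbb E[\psi_U(s_n)\mid\mathcal F_{n-1}]\le\omega(U)+C\lambda_{\min}(\Sigma_n)^{1/2}U^{-\alpha}.$$

*Proof.* Put $\zeta=\|V_n\|/\sqrt{1+\Theta_n}$. By (5),
$$\psi_U(s_n)\le C\psi_U(1+\|W_n\|^2)+C\psi_U(\zeta^2).$$
Since $\zeta\le\|V_n\|$, the first term and the part of the second due to $\pi_0$ contribute at most
$$\omega(U)=C\,\mathbb E\psi_U(1+\|W_1\|^2)+C\int\psi_U(\|v\|^2)\,\pi_0(dv).$$
This tends to zero by dominated convergence.

For $\pi_1$, condition also on $W_n$, which fixes $z=He_n^f$. Let $y$ be a unit eigenvector of $\Sigma_n$ for its smallest eigenvalue $\sigma^2$. If $V_n=v$ and $\zeta>t$, then
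$$\|v\|>t,\qquad|y^T(z+v)|\le\sigma\sqrt{\Theta_n}\le\sigma\|v\|/t.$$
Within the shell $2^it<\|v\|\le2^{i+1}t$, such $v$ lie in a slab of width $2^{i+2}\sigma$. Their $\pi_1$-measure is therefore at most $C2^i\sigma(2^it)^{d-1}(2^it)^{-d-\alpha}$. Summing over $i\ge0$ gives $\pi_1(\zeta>t)\le C\sigma t^{-1-\alpha}$. As $0<\alpha<1$,
$$\int\psi_U(\zeta^2)\,d\pi_1\le C\sigma\int_0^\infty\min\{1,t/U\}\,t^{-1-\alpha}\,dt\le C\sigma U^{-\alpha}.\qquad∎$$

**Proposition 5.3** (Boundedness on average). *Under Assumption 2.S,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P(Z_i>x)=0.$$

*Proof.* Let $\theta=(1+\delta)^{-1}$ and $\Lambda=(1+\delta)^2j_{\max}(\|A\|^2p_{\max}+\|Q\|)>1$. For $x=Au+Q^{1/2}a$ we have
$$(1+\delta)^2\|x\|_{\bar J_n}^2\le\Lambda\left(\|u\|_{\bar J_{n-1}}^2+\|a\|^2\right).$$
So (6) also holds when $M_n=\Lambda M_{n-1}$, however large $\nu_n$ is. Consequently
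$$M_0=2,\qquad M_n=\min\big\{\Lambda M_{n-1},\ \max\{\theta M_{n-1},2,2\nu_n\}\big\}$$
is an adapted envelope with $\theta\le M_n/M_{n-1}\le\Lambda$. Let $L_n$ be as in Lemma 3.3.

Put $T_0=0$, $T_n=T_{n-1}/2+D_n$ and $C_1=(2+2/q^2)^{\alpha_0/2}$. For a large parameter $U_*$ define
$$U_n=\left(U_*^2+L_n+T_n/4\right)^{1/2},\qquad\Phi_n=\left(M_n^{\alpha_0/2}-C_1U_n^{\alpha_0}\right)^+.$$
We show that $U_n+\Phi_n$ has negative drift outside a bounded set. Below, $U,L,T,M,\Phi$ denote values at time $n-1$, and constants do not depend on $U_*$. By definition,
$$M^{\alpha_0/2}\le CU^{\alpha_0}(1+\Phi).\tag{16}$$

**Drift of $U_n$.** Let $z=c_0/\sqrt{M_n}\le1$. Dividing (8) by $1+z$ gives $L_n+D_n/4\le(1-z/2)L+2s_n$. Hence
$$U_n^2\le U^2-b+2s_n,\qquad b=\frac{c_0L}{2\sqrt{\Lambda M}}+\frac T8\le\frac{U^2}2.$$
Taking square roots,
$$U_n-U\le-\frac b{2U}+2\psi_U(s_n).\tag{17}$$

**Drift of $\Phi_n$.** Let $\Phi'=(M_n^{\alpha_0/2}-C_1U^{\alpha_0})^+$. If $\xi_n\le U$, then (5) gives $\max\{2,2\nu_n\}\le(2+2/q^2)U^2$, and so $\Phi'\le\theta^{\alpha_0/2}\Phi$. The complementary event has conditional probability at most $CU^{-\alpha}$. On it we use $M_n\le\Lambda M$ and (16). Thus
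$$\mathbb E[\Phi'\mid\mathcal F_{n-1}]\le\theta^{\alpha_0/2}\Phi+CU_*^{\alpha_0-\alpha}(1+\Phi).\tag{18}$$
Take $U_*$ so large that $C_1U_*^{\alpha_0-1}\le\frac12$. Then $\Phi_n\le\Phi'+\frac12(U-U_n)^+$. With (17), this gives
$$U_n+\Phi_n-U\le\Phi'+\tfrac12(U_n-U)+\tfrac12(U_n-U)^+\le\Phi'-\frac b{4U}+2\psi_U(s_n).\tag{19}$$

**The input term.** Let $n>\ell$. For $1\le k\le\ell$ we have $D_{n-k}\le CT$ and $\|P_{n-k}\|\le CM$. Lemma 5.1 and (16), together with $1-1/d\le\alpha_0^2$, give
$$\lambda_{\min}(\Sigma_n)^{1/2}\le C(1+T)^{\frac1{2d}}M^{\frac{d-1}{2d}}\le CU^{\alpha_0}\left(\frac{1+T}U\right)^{1-\alpha_0}(1+\Phi)^{\alpha_0}.$$
By the weighted arithmetic–geometric mean inequality and Lemma 5.2,
$$\mathbb E[\psi_U(s_n)\mid\mathcal F_{n-1}]\le\omega(U_*)+CU_*^{\alpha_0-\alpha}(1+T/U+\Phi).\tag{20}$$

**Conclusion.** Combine (18), (19) and (20). Since $\alpha>\alpha_0$, the positive multiples of $T/U$ and $\Phi$ are absorbed by the negative ones when $U_*$ is large. Hence
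$$\mathbb E[U_n+\Phi_n\mid\mathcal F_{n-1}]\le U+\Phi-c\left(\frac L{U\sqrt M}+\frac TU+\Phi\right)+\omega_*,\tag{21}$$
where $\omega_*\to0$ as $U_*\to\infty$.

If $\Phi\ge1$, the bracket is at least one. If $\Phi<1$, then $M\le CU^2$ by (16). If in addition $U^2\ge2U_*^2$, the bracket is at least $c(L+T)/U^2\ge c/2$. In the remaining case $M\le CU_*^2$ and $\mathcal E_{n-1}\le U_*^2$, so $Z_{n-1}\le CU_*^2$. The bracket is therefore at least $c\,\mathbf 1\{Z_{n-1}>CU_*^2\}$.

Each $U_n+\Phi_n$ is integrable, by $M_n\le2\Lambda^n$, (17) and Lemma 5.2. Taking expectations in (21) and summing over $n$ gives
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P(Z_i>CU_*^2)\le C\omega_*.$$
Let $U_*\to\infty$. ∎

### 5.2 The invariant law

We use the contraction of Riccati maps [3], in the Thompson metric as in [11], and the asymptotic coupling method of [8, 10]. The additional observation is that the DSM analysis step is non-expansive for a fixed innovation, although its weight depends on the covariance.

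**Theorem 5.4** (Ergodicity). *Let Assumption 2.S hold and let $q>0$. The Markov chain $(e_n,P_n)$ has a unique invariant probability measure $\mu$. From every initial state it can be coupled with a stationary copy so that their distance almost surely tends to zero exponentially fast. In particular, the law of $(e_n,P_n)$ converges weakly to $\mu$, and $(Z_n)$ is weakly stochastically bounded.*

*Proof.* The update of $(e_n,P_n)$ is continuous in state and noise, so the chain is Feller. Since $P_n\succeq j_{\max}^{-1}I$, Proposition 5.3 shows that its time-averaged laws are tight. The Krylov–Bogolyubov argument gives an invariant measure $\mu$.

**Contraction for equal innovations.** Consider a second filter, marked by primes. Let $t_n$ be the smallest $t\ge1$ with $t^{-1}P_n\preceq P_n'\preceq tP_n$. Define $t_n^f$ in the same way for the forecast covariances. Suppose that $t_0\le K$ and $\|e_0-e_0'\|\le K$, and that both filters have the same forecast errors and observation noise at times $1,\dots,n$. Their innovations then coincide.

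If $t=t_{n-1}\le K$, then $P_n^{\prime f}\preceq tP_n^f-(t-1)Q$, and the same holds with the filters exchanged. Both forecast covariances have norm at most $K\|P_n^f\|$. Hence
$$t_n^f-1\le(t_{n-1}-1)\left(1-\frac{\lambda_Q}{K\|P_n^f\|}\right).$$
By (1), the two versions of $\Sigma_n$, $\Theta_n$, $\nu_n$ and $J_n$ in turn agree within the factor $t_n^f$. Thus $t_n\le t_n^f\le K$, and the estimate can be iterated.

The difference $e_n'-e_n$ equals the difference of the two mean increments
$$\nu_n^{-1}P_nH^T\left(I+(q^2\nu_n)^{-1}\Sigma_n^{-1}\right)r_n.$$
Positive definite matrices $B,B'$ that agree within a factor $t$ satisfy $\|B-B'\|\le(t-1)\|B\|$. Also $\|r_n\|/\nu_n\le q\|\Sigma_n\|^{1/2}$, and the bracket has norm at most $1+2/q^2$. Comparing the factors one at a time gives
$$\|e_n-e_n'\|+\|P_n-P_n'\|\le\chi_n:=C_K(1+\|P_n^f\|)^2\exp\Big(-\frac{\lambda_Q}K\sum_{i=1}^n\|P_i^f\|^{-1}\Big).\tag{22}$$
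Here $C_K$ depends only on $K$, $q$ and the system matrices. Put $\chi_0=K$. The sequence $(\chi_n)$ depends only on the unprimed chain.

Suppose the unprimed chain starts from $\mu$. By Birkhoff's theorem, $n^{-1}\sum_{i\le n}\|P_i^f\|^{-1}$ has an almost surely positive limit. The increments of $\log\|P_n^f\|$ are stationary and bounded above, so $n^{-1}\log\|P_n^f\|$ converges almost surely. By stationarity it tends to zero in probability, so the limit is zero. Therefore $\chi_n$ almost surely decays exponentially, for every $K$.

**The coupling.** Start the unprimed chain from $\mu$ and the primed chain from any fixed state. At each step, draw the two forecast errors from the standard maximal coupling of $\mathcal N(Ae_{n-1},Q)$ and $\mathcal N(Ae_{n-1}',Q)$, and use a common independent $V_n$. Each marginal is the filter chain.

Let $\phi$ be the standard Gaussian density and $\Delta=Q^{-1/2}A(e_{n-1}-e_{n-1}')$. Given the past and $W_n$, the forecast errors agree with probability
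$$\min\left\{1,\frac{\phi(W_n+\Delta)}{\phi(W_n)}\right\}\ge\exp\left(-\|W_n\|\|\Delta\|-\tfrac12\|\Delta\|^2\right).$$
Suppose the unprimed state is $(e,P)$, with $t_0\le K$ and $\|e_0-e_0'\|\le K$. By (22), the probability that the forecast errors agree at all future times is at least
$$h_K(e,P)=\mathbb E_{(e,P)}\exp\Big(-C\sum_{n\ge1}\chi_{n-1}\left(\|W_n\|+\chi_{n-1}\right)\Big).$$
Under the stationary law the series converges almost surely. So $h_K>0$ holds $\mu$-almost everywhere.

Let $\mathcal C$ be the event that the forecast errors agree from some time on, and fix $\varepsilon>0$. Proposition 5.3 for the primed chain and stationarity of the unprimed chain provide $K$ and $\eta>0$ such that the events
$$\mathcal A_k=\{t_k\le K,\ \|e_k-e_k'\|\le K,\ h_K(e_k,P_k)\ge\eta\}$$
have probability at least $1-\varepsilon$ for infinitely many $k$. With probability at least $1-\varepsilon$, infinitely many of them therefore occur.

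On $\mathcal A_k$, the conditional probability of $\mathcal C$ given the coupled past is at least $\eta$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal C}$. Hence $\mathbb P(\mathcal C)\ge1-\varepsilon$, and since $\varepsilon$ is arbitrary, $\mathbb P(\mathcal C)=1$.

Almost surely, the bound in (22) decays exponentially for all integer $K$ and all integer starting times simultaneously. On $\mathcal C$ the two chains therefore approach each other exponentially fast. This proves weak convergence to $\mu$ from every initial state, and hence uniqueness of $\mu$. ∎

## 6 Discussion

**Tuning and the shifted observation.** Theorems 3.4 and 5.4 hold for every $q>0$. Boundedness and ergodicity thus need no condition $q^2\ge q_0^2$ of the kind suggested in [15], because the shift acts as additional observation noise of size at most $1/q$. The two coupled chains in Theorem 5.4 use different signal noise. We do not claim that two filters fed the same observations merge, and that property may depend on $q$.

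**Robustness and stability.** On the system of Theorem 4.1(i), the regular Kalman filter is exponentially stable [2] and has bounded gains. Its error therefore inherits the bounded moment of order $\frac12$ from the noise, while the DSM KF diverges with positive probability on the same data. Each replaced observation leaves the mean unchanged but keeps the covariance small relative to the error, so the genuine observations continue to be discounted. Bounded influence in a single update thus does not imply long-time stability.

**Limits of the results.** Theorem 4.1 establishes optimality over time-varying systems with dependent noise. We do not know whether $\alpha_0$ is optimal under Assumption 2.S. That assumption also excludes non-integrable laws concentrated near the coordinate axes, such as independent Cauchy coordinates when $d_Y\ge2$.

## 7 Conclusion

Under non-degenerate noise covariances and integrably dominated disturbances, the DSM KF has stochastically bounded error and covariance exactly when the regular Kalman covariance is bounded. The moment order one and the uniform tail exponents $\beta(\alpha)$ cannot be improved. For time-invariant detectable systems, the filter converges to a unique stationary regime, also under multivariate Cauchy observation noise. The ensemble variants of [15] remain open, since their empirical covariances do not satisfy the exact recursion behind Lemma 3.2.
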